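\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[breakable]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=purple,citecolor=purple]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\LRU}{\mathrm{LRU}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rseq}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}

\title{\sc Delay-Independent Guarantees for\\ Smoothed Caching with Delayed Hits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-4em}

\begin{abstract}
In caching with \emph{delayed hits}, a missed page takes $Z$ time steps to reach a cache of size $k$, and every request for it waits in the meantime. The worst-case competitive ratio of the Least Recently Used policy (LRU) is $\Theta(Zk)$. Gurushankar, Singer, and Subercaseaux, who proved the upper bound, measured ratios that do not grow with $Z$, and asked which assumptions on the requests remove this factor.

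We show that noise in the \emph{order} of the requests suffices. Call a random request sequence \emph{$\sigma$-smooth} if exchanging two adjacent requests changes its probability by a factor of at most $e^{1/\sigma}$. Examples include all i.i.d.\ sequences, and every adversarial trace whose requests are displaced by about $\sigma$ positions by Mallows noise. If $\sigma=\Omega(Z)$, the expected latency of LRU is $O(k/(k-h+1))$ times that of the offline optimum with cache size $h\le k$, up to an additive term independent of the sequence length. This recovers the classical Sleator--Tarjan bound, within a constant factor, at every delay. The threshold is tight: for $k\ge2$, no online policy has a delay-independent ratio when $\sigma=o(Z)$. The guarantee also fails for general marking algorithms, even on i.i.d.\ requests.
\end{abstract}

\section{Introduction}

A busy cache may receive thousands of requests during one round trip to its backing store. Requests for a page that is still being fetched must wait for it, so a single miss can delay many users. The \emph{delayed hits} model of Atre, Sherry, Wang, and Berger~\cite{ASWB20} captures this effect with a parameter $Z$, the number of time steps that a fetch takes. Classical caching is the case $Z=1$.

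In the worst case, delay is very costly for online policies. Manohar and Williams~\cite{MW20} showed that every deterministic policy with cache size $k$ has competitive ratio $\Omega(Zk)$. Gurushankar, Singer, and Subercaseaux~\cite{GSS25} proved a matching upper bound for LRU and all other marking algorithms. Their experiments, however, gave ratios that were small and did not increase with $Z$. This led them to three questions:
\begin{itemize}
\item Which assumptions on the requests give a competitive ratio that does not depend on $Z$?
\item Do marking algorithms admit such guarantees in reasonable stochastic models?
\item Do the classical results that improve on the ratio $k$ for well-behaved inputs extend to delayed hits?
\end{itemize}
We address these questions by smoothed analysis. The starting point is that the hard instances need precise timing.

\begin{tcolorbox}[colframe=blue!50!black,colback=blue!10!white,title=Example 1,breakable]
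A page $p$ is requested once and, much later, many times in a row. An offline policy pays latency $Z$ for the isolated request and keeps $p$. An online policy that has since evicted $p$ pays about $Z^2/2$ when the burst begins. This is the source of the factor $Z$ in~\cite{MW20}.

Now suppose that each request is displaced by a random amount, with exponential tails of scale $Z$. A few requests run well ahead of the burst. The first of them starts a fetch while requests for $p$ are still sparse, and only $O(1)$ requests wait for that fetch in expectation.
\end{tcolorbox}

We call a distribution over request sequences \emph{$\sigma$-smooth} if an exchange of two adjacent requests changes the probability by a factor of at most $e^{1/\sigma}$. An arbitrary trace becomes $\sigma$-smooth after Mallows noise, which moves a typical request by about $\sigma$ positions. Our main result (Theorem~\ref{thm:main}) is that for every $\sigma$-smooth distribution and all $h\le k$,
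\[
\E[\LRU_{Z,k}]\le Ce^{CZ/\sigma}\left(\frac{k+1}{k-h+1}\,\E[\OPT_{Z,h}]+Z(Z+k)\right).
\]
Here $C$ is an absolute constant, $\LRU_{Z,k}$ is the latency of LRU as defined in~\cite{GSS25}, and $\OPT_{Z,h}$ is the offline optimal latency with cache size $h$ on the same realized sequence. Thus, noise on the scale of any fixed fraction of a round trip removes the dependence on $Z$ from the ratio, whatever the underlying trace. We prove three further results.

\begin{itemize}
\item \emph{This much noise is necessary} (Theorem~\ref{thm:lower}). For $k\ge2$ and $\sigma\ge1$, every online policy, even a randomized one, has ratio $\Omega(\min\{Z,e^{Z/(8\sigma)}\})$ on some perturbed traces. For LRU the lower bound gains a factor $k$. Its ratio on $\sigma$-smooth distributions, at equal cache sizes, is therefore
\[
\Theta(k)\cdot\min\{Z,\;e^{\Theta(Z/\sigma)}\}.
\]
\item \emph{Better classical guarantees carry over} (Section~\ref{sec:consequences}). Let $\sigma=\Omega(Z)$. If classical LRU has ratio $\alpha$ on a $\sigma$-smooth distribution, then at delay $Z$ its ratio is $O(\alpha\log(2k)+\log^3(2k))$. On every such distribution, LRU is also loosely $O(1)$-competitive in the sense of Young~\cite{You02}. On i.i.d.\ Zipf requests with a fixed exponent and at least $8k$ pages, its ratio is $O(1)$ for all $Z$ and $k$.
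\item \emph{Marking is not enough} (Proposition~\ref{prop:marking}). Already for $k=1$, a marking algorithm can have ratio $\Omega(\sqrt Z)$ on i.i.d.\ requests.
\end{itemize}

Example~1 shows only the easy part of the argument. Smoothness does not make delayed hits rare: a page may receive a constant fraction of all requests, and one unlucky eviction of it costs $\Theta(Z^2)$. Each arriving fetch is a new opportunity for such an eviction, and the contents of the cache depend on the same randomness that determines which page looks stale. Meanwhile, the offline optimum can exploit every chance lull in the requests. Most of our work goes into controlling these two effects without losing even a factor of $\log Z$.

\subsection{Background}

\textbf{Classical caching.} Sleator and Tarjan~\cite{ST85} proved that LRU with $k$ slots is $k/(k-h+1)$-competitive against an optimum with $h$ slots. When the optimum may decline to cache a fetched page, as it may here, the numerator becomes $k+1$. Young~\cite{You02} deduced that on any sequence, for most cache sizes, LRU either has a constant ratio or a negligible miss rate. Distributional analyses include the diffuse adversary of Koutsoupias and Papadimitriou~\cite{KP00}, the locality model of Becchetti~\cite{Bec04}, and the recent work of Kumar, Levin, Naor, and Panigrahi~\cite{KLNP26} on stochastic caching. All of these concern $Z=1$.

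\textbf{Delayed hits.} The closest work is~\cite{GSS25,MW20}. Our lower bounds use the isolated and bursty requests of~\cite{MW20}, and our epochs in Section~\ref{sec:cold} play the role of the superphases of~\cite{GSS25}. Worst-case bounds are also known for variants with files of different sizes~\cite{ZTL22,TWZ25} and with several caches~\cite{LTCQP26}. Jiang, Ma, and Wang~\cite{JMW25} compute the distribution of the latency caused by one miss under Poisson arrivals.

\textbf{Smoothed analysis.} Spielman and Teng~\cite{ST04} introduced smoothed analysis, and Becchetti \emph{et al.}~\cite{BLMSV06} brought it to online algorithms. Coester and Umenberger~\cite{CU25} smooth the locations of requests in metric problems, whereas we perturb only their order. Reineke and Salinger~\cite{RS15} use the word ``smoothness'' for a different notion, the sensitivity of a paging algorithm to edits of its input.

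\section{Model}\label{sec:model}

\subsection{Model description}

We use the finite-state machine of~\cite{GSS25}. The input is a sequence $\rseq=(r_1,\dots,r_T)\in[n]^T$, and a cache of size $k\le n$ starts as $S_0=[k]$. All time intervals consist of integers. Step $t$ has two parts.
\begin{enumerate}
\item If request $t-Z$ was a miss, then page $r_{t-Z}$ \emph{arrives}. The pages of $S_{t-1}\cup\{r_{t-Z}\}$ are the \emph{candidates}. The policy evicts one candidate, the \emph{victim}, and the others form $S_t$. If no page arrives, $S_t=S_{t-1}$.
\item If $r_t\in S_t$, the request is a \emph{hit} and has latency $0$. Otherwise, if the same page had a miss at time $t-i$ with $0<i<Z$, it is a \emph{delayed hit} and has latency $Z-i$. Otherwise, it is a \emph{miss} and has latency $Z$.
\end{enumerate}
The \emph{cost} of a miss is its own latency plus the latencies of its delayed hits. A miss for $p$ at time $t$ costs at least $Z$, and at most $Z$ times the number of requests for $p$ in $[t,t+Z)$.

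The \emph{age} of a page at time $t$ is the time since its last request strictly before $t$, or $\infty$ if there is none. LRU evicts the candidate of greatest age, breaking ties by page number. As in~\cite{GSS25}, the victim may be the arriving page. We write $\LRU_{Z,k}$ for the total latency of LRU, and $\OPT_{Z,h}$ for the minimum total latency with cache size $h$. For $Z=1$ these count classical misses. Throughout, $1\le h\le k$ and
\[
\kappa:=\frac{k+1}{k-h+1}.
\]

\subsection{Model properties}

A page that misses at time $t$ stays outside the cache throughout $[t,t+Z)$, and it does not miss again in that interval. In particular, every eviction has exactly $k+1$ candidates.

\begin{proposition}\label{prop:model}
The first two statements below hold for every schedule.
\begin{enumerate}
\item[(a)] If $p\notin S_t$ and $p$ is requested at time $t'\ge t$, then $p$ has a miss in $(t-Z,t']$.
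\item[(b)] Let $e<e'<e+Z$ be arrival times. The victim at $e$ is not a candidate at $e'$, and the page arriving at $e'$ is not a candidate at $e$.
\item[(c)] Let $t'<t$ be consecutive requests for $p$, and suppose that $t$ is a miss under LRU. Then $p$ is the victim at some time $e\in(t',t]$, and the other $k$ candidates at $e$ are all requested in $(t',e)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) This is immediate if $t'$ is a miss or a delayed hit. If it is a hit, then $p$ arrived in $(t,t']$ and missed $Z$ steps earlier.

(b) A page arriving at $e'$ missed at time $e'-Z<e$. It is therefore not in $S_{e-1}$, and it does not arrive at $e$. This proves the second claim. It follows that no candidate at $e$ arrives during $(e,e+Z)$, which proves the first.

(c) At time $t'$ the page is either cached or being fetched. In the latter case it arrives by time $t$, since $t$ is a miss. As $p\notin S_t$, it is evicted in $(t',t]$. Its age is then the greatest among the candidates.
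\end{proof}

\subsection{Smooth sources}

\begin{definition}[Smooth source]
A \emph{source} is a distribution on $[n]^T$. For $\sigma\in(0,\infty]$, it is \emph{$\sigma$-smooth} if $\Pr[\rseq']\le e^{1/\sigma}\Pr[\rseq]$ whenever $\rseq'$ is obtained from $\rseq$ by exchanging two adjacent entries.
\end{definition}

\begin{tcolorbox}[colframe=blue!50!black,colback=blue!10!white,title=Example 2,breakable]
Fix any trace $(x_1,\dots,x_T)$. Its \emph{Mallows perturbation}~\cite{Mal57} with parameter $\sigma$ is $r_t=x_{\pi(t)}$, where the permutation $\pi$ has probability proportional to $e^{-\operatorname{inv}(\pi)/\sigma}$ and $\operatorname{inv}$ counts inversions. An adjacent exchange changes $\operatorname{inv}$ by one, so this source is $\sigma$-smooth. For $1\le\sigma<T$, each request moves $\Theta(\sigma)$ positions in expectation~\cite{BP15}.

Independent requests are $\sigma$-smooth if the probability of each page changes by a factor of at most $e^{1/(2\sigma)}$ per step. Every i.i.d.\ source, and every trace in uniformly random order, is $\infty$-smooth. A mixture of $\sigma$-smooth sources is $\sigma$-smooth.
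\end{tcolorbox}

As in~\cite{KP00}, a competitive ratio on a source compares expected costs. We allow an additive term that does not depend on $T$ or $n$. We write
\[
A\lesssim B\quad\text{to mean}\quad A\le Ce^{CZ/\sigma}B\ \text{ for an absolute constant }C.
\]
When $\sigma=\Omega(Z)$, this is just $A=O(B)$.

\section{Smoothed upper bound}\label{sec:upper}

\begin{tcolorbox}[colback=green!10!white]
\begin{theorem}\label{thm:main}
For every $\sigma$-smooth source, every delay $Z$, and all $1\le h\le k$,
\[
\E[\LRU_{Z,k}]\lesssim\kappa\,\E[\OPT_{Z,h}]+Z(Z+k).
\]
\end{theorem}
\end{tcolorbox}

Fix the source, and fix an optimal schedule with cache size $h$ for each sequence. Abbreviate $\OPT=\OPT_{Z,h}$. Set
\[
L=3Z,\qquad \gamma=e^{6Z/\sigma},
\]
and let $g$ be the largest power of two that is at most $\max\{1,Z/(4000\gamma^2)\}$. Then $\gamma\lesssim1$ and $g\le Z\lesssim g$. If $g\ge2$, then $Z\ge8000$. The proof uses two devices, windows and tokens.

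\subsection{Windows}

The \emph{windows} are the intervals $W_s=(s,s+L]$ for $0\le s\le T-L$. When a window is fixed, $N_p$ denotes the number of requests for $p$ in it. We write $\E_s$ for expectation conditioned on $r_1,\dots,r_s$ and on all the counts $N_p$ of $W_s$.

For an interval $I$, let $\tau_m(I)$ be the number of requests in $I$ that remain after deleting all requests for its $m$ most requested pages. We will compare both LRU and the optimum with $\tau_m(W_s)$, for an $m$ between $h$ and $k$.

Let $c_s$ be the total cost of the optimal schedule's misses in $(s-Z,s+L]$, divided by $Z$. It is at least the number of these misses. Each miss is counted for at most $4Z$ values of $s$, so
\begin{equation}\label{eq:cs}
\sum_s c_s\le4\,\OPT.
\end{equation}

An LRU miss is \emph{hot} if its page was requested in the preceding $g$ steps, and \emph{cold} otherwise. An LRU eviction is \emph{hot} if its victim has age at most $g$. Let $H_s$ be the sum of the counts $N_p$ in $W_s$ of the victims of the hot evictions in $(s+g,s+Z]$. Finally, a miss is \emph{interior} if its time lies in $[3Z,T-3Z]$.

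\subsection{Tokens}

Fix a window $W_s$ and condition as in $\E_s$. Create $N_p$ distinct \emph{tokens} for each page $p$, and assign them uniformly at random to the positions where $p$ is requested. This gives a random bijection between $L$ tokens and the $L$ positions.

Exchanging two entries of the window takes fewer than $2L$ adjacent exchanges. Summing over the requests after the window, we see that exchanging two tokens changes the probability of a bijection by a factor of at most $\gamma$.

Now also condition on the positions of any $f$ tokens, and call the other tokens and positions \emph{free}. By exchanging the contents of two free positions, the probabilities that a given free token occupies them are within a factor $\gamma$ of each other. Hence
\begin{equation}\label{eq:token}
\frac{i}{\gamma(L-f)}\le\Pr[\text{a given free token lies in a given set of $i$ free positions}]\le\frac{\gamma i}{L-f}.
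\end{equation}
The same holds with the roles of tokens and positions reversed.

\begin{lemma}\label{lem:tokens}
Let $I\subseteq W_s$ be an interval and let $\lambda_p=N_p|I|/L$. Under the conditioning of $\E_s$:
\begin{enumerate}
\item[(a)] Any $d\le3$ given tokens all lie in $I$ with probability $\lesssim(|I|/L)^d$.
\item[(b)] Page $p$ has fewer than $\lambda_p/(4\gamma)$ requests in $I$ with probability at most $e^{-\lambda_p/(16\gamma)}$.
\item[(c)] Given the positions of at most three tokens, $p$ is absent from $I$ with probability at most $e^{6-\lambda_p/\gamma}$.
\item[(d)] Suppose $g\ge2$ and $|I|\le2g$. Let $A$ be a set of pages with $\sum_{p\in A}N_p\le L/2$. Condition on the positions of at most $L/3+3$ tokens, with no token of $A$ placed in $I$. Then the number of pages of $A$ absent from $I$ stochastically dominates a sum of independent Bernoulli variables with means $e^{-24\gamma\lambda_p}$, $p\in A$.
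\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply \eqref{eq:token} $d$ times.

(b) Reveal the positions of $I$ one at a time. While fewer than $N_p/2$ tokens of $p$ have appeared, the next position holds one with probability at least $N_p/(2\gamma L)$. The probability in question is thus at most the probability that a binomial variable of mean $\lambda_p/(2\gamma)$ is below half its mean. Apply the Chernoff bound.

(c) If $N_p\le3$ or $|I|\le3$, then $\lambda_p\le3$ and there is nothing to prove. Otherwise, reveal the free tokens of $p$ one at a time. Until one lands in $I$, each does so with probability at least $(|I|-3)/(\gamma L)$. Finally, $(N_p-3)(|I|-3)/L\ge\lambda_p-6$.

(d) Reveal the free tokens of $A$, page by page. At least $L/6-3\ge L/12$ tokens are always free. So each token lands in $I$ with probability at most $12\gamma|I|/L\le1/2$, and avoids $I$ with probability at least $e^{-24\gamma|I|/L}$. Thus $p$ is absent with probability at least $e^{-24\gamma\lambda_p}$, whatever happened to the earlier pages.
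\end{proof}

To apply (d) to a collection of $\ell$ pages, we pass to its \emph{lighter half}: the $\lfloor\ell/2\rfloor$ pages with the smallest counts. These have at most $L/2$ tokens.

\subsection{Proving Theorem~\ref{thm:main}}

The theorem follows from two upper bounds for LRU and one lower bound for the optimum.

\begin{lemma}[Cold misses]\label{lem:cold}
For every $\Lambda\ge0$, the expected total cost of the interior cold misses is
\[
\lesssim\Lambda Z\big(\E[\LRU_{1,k}]+k\big)+e^{-\Lambda}\big(\kappa\,\E[\OPT]+kZ\big).
\]
\end{lemma}

\begin{lemma}[Hot evictions]\label{lem:hot}
If $g\ge2$ and $1\le m\le k$, then
\[
\E_s[H_s]\lesssim\tau_m(W_s)\,\ln^2\frac{2(k+1)}{k+1-m}.
\]
\end{lemma}

\begin{lemma}[Optimal policy]\label{lem:opt}
If $g\ge2$ and $m\ge h$, then
\[
\text{\upshape(a)}\quad\tau_m(W_s)\lesssim\E_s[c_s]\,\ln\frac{2(m+1)}{m+1-h},
\qquad\qquad
\text{\upshape(b)}\quad\E_s\big[\tau_h((s,s+g])\big]\lesssim\E_s[c_s].
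\]
\end{lemma}

Part (b), and the freedom to choose $\Lambda$, are used in Section~\ref{sec:consequences}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Misses that are not interior affect $O(Z)$ requests, so they cost $O(Z^2)$ in total.

By Proposition~\ref{prop:model}(c), a hot miss at time $t$ follows a hot eviction of its page at a time $e\in(t-g,t]$. Different misses give different evictions. If $g=1$, there are no hot evictions, since two candidates cannot both have age $1$. Suppose $g\ge2$. For an interior hot miss, $Z-g\ge Z/2$ windows satisfy $e\in(s+g,s+Z]$, and each of them contains $[t,t+Z)$. The interior hot misses therefore cost at most $2\sum_sH_s$.

Take $m=\lfloor(h+k)/2\rfloor$. Both $k+1-m$ and $m+1-h$ are at least $(k-h+1)/2$. Lemma~\ref{lem:hot}, Lemma~\ref{lem:opt}(a), and \eqref{eq:cs} give
\[
\sum_s\E[H_s]\lesssim\ln^3(2\kappa)\,\E[\OPT].
\]
Adding Lemma~\ref{lem:cold}, we obtain for every $\Lambda\ge0$
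\begin{equation}\label{eq:master}
\E[\LRU_{Z,k}]\lesssim\Lambda Z\big(\E[\LRU_{1,k}]+k\big)+\big(\kappa e^{-\Lambda}+\ln^3(2\kappa)\big)\E[\OPT]+Z(Z+k).
\end{equation}
Set $\Lambda=0$ and use $\ln^3(2\kappa)=O(\kappa)$.
\end{proof}

\subsection{LRU policy upper bound: cold misses}\label{sec:cold}

\begin{proof}[Proof of Lemma~\ref{lem:cold}]
Let $p$ be requested in $W_s$. Call it \emph{exposed} in $W_s$ if it has no request before $W_s$, or if at least $k+1$ distinct pages (including $p$) are requested from its last request before $W_s$ to the end of $W_s$. By Proposition~\ref{prop:model}(c), every page with an LRU miss in $W_s$ is exposed. The set of exposed pages is determined by the conditioning in $\E_s$.

We first count exposures. Fix a residue of $s$ modulo $L$, so that the windows are consecutive and disjoint. Group them greedily into \emph{epochs}, closing an epoch as soon as it contains at least $k+1$ distinct pages. Within an epoch, a page can be exposed only in the first window where it is requested and in the last window of the epoch. An epoch with $D$ distinct pages thus has at most $2D$ exposures.

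For a closed epoch, Proposition~\ref{prop:model}(a) gives at least $D-h\ge D/\kappa$ optimal misses in the epoch or the $Z$ steps before it. Each miss is counted for at most two epochs, and there are at most $\OPT/Z$ misses. A final unclosed epoch has $D\le k$. Summing over the $L$ residues, the number of exposures is at most
\begin{equation}\label{eq:exposed}
L\,(4\kappa\,\OPT/Z+2k)=12\kappa\,\OPT+6kZ.
\end{equation}

An interior cold miss for $p$ lies in the middle third $(s+Z,s+2Z]$ of exactly $Z$ windows. Its cost is at most the sum of $N_p$ over these windows. Let $\theta=4\gamma L/g\lesssim1$, and split these terms according to whether $N_p\le\Lambda\theta$.

By Proposition~\ref{prop:model}(c), every LRU miss at delay $Z$ is also a miss of classical LRU, except perhaps for the first requests for the $k$ initial pages. So the terms with $N_p\le\Lambda\theta$ sum to at most $\Lambda\theta Z(\LRU_{1,k}+k)$.

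For the other terms, cut $W_s$ into at most $2L/g$ cells of length $\lceil g/2\rceil$, ignoring any remainder. A page has at most one miss in the middle third. If that miss is cold, the page is absent from an entire cell. By Lemma~\ref{lem:tokens}(c), this has probability $\lesssim e^{-2N_p/\theta}$. An exposed page with $N_p>\Lambda\theta$ therefore contributes $\lesssim N_pe^{-2N_p/\theta}\le\theta e^{-\Lambda}$ in expectation. Now apply \eqref{eq:exposed}.
\end{proof}

\subsection{LRU policy upper bound: hot evictions}

Fix a window, condition as in $\E_s$, and shift time so that $s=0$. In this subsection, an \emph{eviction} is a hot eviction in $(g,Z]$, and its \emph{age} is that of its victim. Set
\[
j=k+1-m,\qquad K=(k+1)/j,\qquad\tau=\tau_m(W_s).
\]
Call $m$ pages with the largest counts the \emph{top} pages, and call all other pages \emph{tail} pages. Let $p^*$ be a top page of smallest count, let $\nu=N_{p^*}$, and let $\omega=\sqrt{\tau(\tau+\nu)}$.

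We use two observations repeatedly. First, the pages that arrive in $(0,Z]$ and their arrival times are \emph{fixed by the conditioning}, because their misses precede the window. By Proposition~\ref{prop:model}(b), these pages are distinct, and so are the victims. Second, if the eviction at time $e$ has age at most $x$, then all $k+1$ candidates are requested in $[e-x,e)$. In particular, there are no evictions if $\tau=0$, so we assume $\tau>0$.

Let $\eps=1/(800\gamma^2)$. A tail page is \emph{$y$-light} if its count is at most $\eps y$. An eviction is \emph{$y$-unusual} if its victim is a top page of count at least $y$, although at least $j$ of its candidates are $y$-light. The next two lemmas treat young and old victims separately.

\begin{lemma}\label{lem:young}
Let $\phi(z)=\min\{z,z^2/j\}$. For every integer $1\le x\le g$, the expected number of evictions of age at most $x$ is $\lesssim\phi(\omega x/L)$.
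\end{lemma}

\begin{lemma}\label{lem:old}
Let $y\ge\tau/k$, let $x$ be a power of two with $4\le x\le g$, and suppose $u:=xy/L\ge1$. The expected number of $y$-unusual evictions of age in $(x/2,x]$ is
\[
\lesssim K^3u^3e^{-u/(16\gamma)}\,\frac{\omega^2}{ky^2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hot}]
Tail victims contribute at most $\tau$ to $H_s$. Top victims contribute $\int_0^\infty V(y)\,dy$, where $V(y)\le k$ counts the evictions whose victim is a top page of count at least $y$.

Let $b(y)$ be the number of tail pages that are not $y$-light. Then $\int_0^\infty b(y)\,dy=\tau/\eps$ and $y\,b(y)\le\tau/\eps$. Among the evictions counted by $V(y)$, all but the first $b(y)$ are $y$-unusual. Indeed, at each later one, $b(y)$ earlier top victims are not candidates, by Proposition~\ref{prop:model}(b). So at least $j+b(y)$ candidates are tail pages, and at least $j$ are $y$-light.

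Put $u_0=96\gamma\ln(2K)$ and $y_0=\max\{\nu,\tau/k\}$. For $y_0\le y\le L$, let $x_0$ be the smallest power of two that is at least $u_0L/y$. Apply Lemma~\ref{lem:young} with $x=\min\{x_0,g\}$, and Lemma~\ref{lem:old} for every power of two $x\in(x_0,g]$. In the latter terms $u\ge u_0$, so $K^3u^3e^{-u/(16\gamma)}\le u^3e^{-u/(32\gamma)}$. Since $u$ doubles from term to term, these factors have sum $\lesssim1$. Hence
\begin{equation}\label{eq:V}
\E_s[V(y)]\lesssim b(y)+\phi\Big(\frac{\omega u_0}{y}\Big)+\frac{\omega^2}{ky^2}\qquad(y\ge y_0).
\end{equation}
For $y>L$ this holds trivially, because $V(y)=0$.

Integrate \eqref{eq:V} over $y\ge y_0$. The first term gives at most $\tau/\eps$. The last gives $\omega^2/(ky_0)\le2\tau$. If $\nu>\tau$, the middle term gives at most $\omega^2u_0^2/\nu\le2\tau u_0^2$. If $\nu\le\tau$, then $\omega\le2\tau$, and the middle term gives at most
\[
\int_{\tau/k}^{\tau/j}\frac{\omega u_0}{y}\,dy+\int_{\tau/j}^\infty\frac{\omega^2u_0^2}{jy^2}\,dy\le2\tau u_0\ln K+4\tau u_0^2.
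\]

It remains to integrate over $y\le y_0$. If $y_0=\tau/k$, this gives at most $\tau$. If $y_0=\nu$, then $V(y)=V(\nu)$ on this range, and \eqref{eq:V} gives
\[
\nu\,\E_s[V(\nu)]\lesssim\tau/\eps+\min\{\omega u_0,\ \omega^2u_0^2/\nu\}+2\tau\lesssim\tau u_0^2.
\]
Altogether, $\E_s[H_s]\lesssim\tau\ln^2(2K)$.
\end{proof}

Both remaining proofs count pairs of tokens. A \emph{pair} is an ordered pair of distinct tokens, of which the first belongs to a tail page and the second belongs to a tail page or to $p^*$. There are at most $\omega^2$ pairs. Let $Q(I)$ be the number of pairs with both tokens in $I$. By Lemma~\ref{lem:tokens}(a), $\E_s[Q(I)]\lesssim(\omega|I|/L)^2$.

Every eviction has some number $i\ge j$ of tail candidates. If all its candidates are requested in $I$, then
\begin{equation}\label{eq:pairs}
Q(I)\ge i^2/2.
\end{equation}
For $i\ge2$, the tail candidates alone supply $i(i-1)$ pairs. For $i=1$, we have $m=k$, so $p^*$ is a candidate and forms a pair with the tail candidate.

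\begin{proof}[Proof of Lemma~\ref{lem:young}]
Let $z=\omega x/L$. We bound, for each arrival time $e\in(g,Z]$, the probability of an eviction of age at most $x$ at $e$.

Suppose that a top page arrives at $e$, and exactly $d$ more top pages arrive in $(e,Z]$. By Proposition~\ref{prop:model}(b), those $d$ pages are not candidates at $e$. So at least $j+d$ candidates are tail pages. By \eqref{eq:pairs} and Markov's inequality, the probability is $\lesssim\min\{1,z^2/(j+d)^2\}$. Each value of $d$ occurs at most once, and
\[
\sum_{i\ge j}\min\{1,z^2/i^2\}=O(\phi(z)).
\]

Suppose instead that a tail page $p$ arrives at $e$. It must have a token in $[e-x,e)$, which has probability $\lesssim N_px/L$. Also, at least $k-(m-1)=j$ of the other candidates are tail pages or $p^*$. So $[e-x,e)$ must contain $j$ pairs whose first token belongs to $p$. By Markov's inequality, this has probability $\lesssim N_p(\tau+\nu)x^2/(jL^2)$. The arriving pages are distinct, so these two bounds sum to at most $\tau x/L\le z$ and $z^2/j$, respectively.
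\end{proof}

A union bound over arrivals is too wasteful for old victims. We instead group nearby arrivals, and use the fact that every stale light page must leave the cache before a popular page can.

\begin{proof}[Proof of Lemma~\ref{lem:old}]
Cut $(g,Z]$ into intervals $J$ of length $x/4$, of which the last may be shorter. For an interval $J$ starting at $t$, let
\[
J^-=[t-x/4,t),\qquad J^+=[t-x,\max J].
\]
Consider a $y$-unusual eviction in $J$ of age in $(x/2,x]$. Its victim is absent from $J^-$, and all its candidates are requested in $J^+$. Let $S=S_{t-x-1}$ be the cache just before $J^+$, and define:
\begin{itemize}
\item $X$, the number of top pages of count at least $y$ that are absent from $J^-$;
\item $R$, the number of pages that both arrive and are requested in $J^+$;
\item $\ell$, the number of $y$-light pages in $S$, and $Y$, the number of these that are absent from $J^+$.
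\end{itemize}
Each candidate lies in $S$ or arrives in $J^+$. Counting all candidates gives $k+1\le(k-Y)+R$. Counting the light ones gives $j\le\ell+R$. So the existence of such an eviction implies $R\ge Y^*$, where
\[
Y^*=\begin{cases}Y+1&\text{if }\ell\ge j/2,\\ j/2&\text{otherwise.}\end{cases}
\]
It also implies $Q(J^+)\ge j^2/2$, by \eqref{eq:pairs}. As the victims are distinct, the number of such evictions in $J$ is at most
\begin{equation}\label{eq:product}
X\cdot\frac{2Q(J^+)}{j^2}\cdot\frac{a_J+R_J}{Y^*}.
\end{equation}
Here we used $R\le a_J+R_J$, where $a_J$ is the (fixed) number of top pages arriving in $J^+$, and $R_J$ counts the tokens in $J^+$ that belong to tail pages arriving in $J^+$.

The product $Q(J^+)(a_J+R_J)$ is a nonnegative combination of indicators of events $\mathcal F$, each of which places at most three specified tokens at specified positions of $J^+$. We claim that for each such event,
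\begin{equation}\label{eq:ratio}
\E_s[X/Y^*\mid\mathcal F]\lesssim Ke^{-u/(16\gamma)}.
\end{equation}

To bound $Y^*$ from below, condition further on the tokens in the fewer than $L/3$ positions of the window before $J^+$. This determines $S$ and $\ell$. If $\ell\ge j/2$, take the $y$-light pages of $S$, remove those that own a token specified by $\mathcal F$, and pass to the lighter half. This leaves $\ell'$ pages, where $\ell'+1=\Omega(j)$. By Lemma~\ref{lem:tokens}(d), $Y$ dominates a binomial variable $B$ with $\ell'$ trials and success probability
\[
\rho=e^{-48\gamma\eps u}\ge e^{-u/(16\gamma)}.
\]
We have
\[
\E\frac1{(B+1)^2}\le\E\frac2{(B+1)(B+2)}\le\frac2{(\ell'+1)(\ell'+2)\rho^2}.
\]
So $\E_s[(Y^*)^{-2}\mid\mathcal F]=O((j\rho)^{-2})$, where the case $\ell<j/2$ is covered by the definition of $Y^*$.

Given $\mathcal F$ alone, Lemma~\ref{lem:tokens}(c) shows that a page of count at least $y$ is absent from $J^-$ with probability $O(e^{-u/(4\gamma)})$. Apply Cauchy--Schwarz to each of the at most $k$ indicators in $X$. This bounds the left side of \eqref{eq:ratio} by $O(ke^{-u/(8\gamma)}/(j\rho))$, which proves the claim.

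Let $\tau_J$ be the total count of the tail pages arriving in $J^+$. The product $Q(J^+)R_J$ counts a pair together with a token of one of these pages, and that token may itself belong to the pair. Lemma~\ref{lem:tokens}(a) therefore gives
\[
\E_s\big[Q(J^+)(a_J+R_J)\big]\lesssim\frac{\omega^2x^2}{L^2}\Big(a_J+\frac{\tau_Jx}{L}\Big)+\frac{\tau_J(\tau+\nu)x^2}{L^2}.
\]
Each time step lies in at most five intervals $J^+$, so $\sum_Ja_J\le5k$ and $\sum_J\tau_J\le5\tau$. Since $x/L=u/y$ and $\tau/y\le k$, the last display sums over $J$ to $\lesssim ku^3\omega^2/y^2$. By \eqref{eq:product} and \eqref{eq:ratio}, the expected number of evictions is
\[
\lesssim\frac{Kk}{j^2}\,u^3e^{-u/(16\gamma)}\frac{\omega^2}{y^2}.
\]
Finally, $Kk/j^2\le K^3/k$.
\end{proof}

\subsection{Optimal policy lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Again shift time so that $s=0$. In this proof, $S_t$ is the cache of the optimal schedule. For integers $y\ge1$, let $n_y$ be the number of pages with $N_p\ge y$, and let $d_y=(n_y-h)^+$. Then $\tau_m(W_s)=\sum_y(n_y-m)^+$. By Proposition~\ref{prop:model}(a),
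\begin{equation}\label{eq:distinct}
c_s\ge d_1.
\end{equation}

Cut the window into at most $15$ blocks of length $z=\lfloor Z/4\rfloor\ge L/15$, ignoring any remainder. Let $\beta=240\gamma$. Call a page \emph{regular} if every block contains at least $N_p/\beta$ requests for it. By Lemma~\ref{lem:tokens}(b), a page is irregular with probability at most $15e^{-N_p/\beta}$.

Let $p\notin S_Z$ be regular with $N_p\ge1$. It is requested in $(Z,Z+2z]$, so it has a miss at some time $t\in(0,Z+2z]$. The interval $[t,t+2z)$ contains a block, and every request for $p$ in that block waits at least $Z/2$ steps. This miss therefore costs at least $ZN_p/(2\beta)$. Note that this holds however the schedule depends on the sequence.

If $I_y$ is the number of irregular pages with $N_p\ge y$, it follows that $2\beta c_s\ge\sum_y(d_y-I_y)^+$. Moreover,
\[
\E_s[I_y]\le a_y:=15\sum_{p:\,N_p\ge y}e^{-N_p/\beta}.
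\]
Call $y$ \emph{paid} if $a_y\le d_y/2$. We have shown that
\begin{equation}\label{eq:paid}
\sum_{y\text{ paid}}d_y\le4\beta\,\E_s[c_s].
\end{equation}

(a) Let $K'=(m+1)/(m+1-h)$. If $n_y>m$, then $d_y\ge n_y/K'$. If also $y\ge\beta\ln(30K')$, then $a_y\le n_y/(2K')$, so $y$ is paid. Each smaller $y$ contributes at most $d_1$ to $\tau_m(W_s)$. Now apply \eqref{eq:distinct} and \eqref{eq:paid}.

(b) Let $A_y$ be the number of pages with $N_p\ge y$ that are absent from $(0,g]$. Then
\[
\tau_h((0,g])\le\sum_y(d_y-A_y)^+.
\]
The paid terms are covered by \eqref{eq:paid}. Consider an unpaid $y$ with $d_y\ge1$. Then $n_y\ge2$, so the lighter half of these $n_y$ pages contributes at least a third of $a_y$. By the choice of $g$, we have $24\gamma g/L\le1/(2\beta)$. Lemma~\ref{lem:tokens}(d) shows that $A_y$ dominates a sum of independent Bernoulli variables, one of mean $e^{-N_p/(2\beta)}$ for each page in the lighter half. This sum has mean
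\[
\mu\ge e^{y/(2\beta)}a_y/45\ge e^{y/(2\beta)}d_y/90.
\]
If $\mu\ge2d_y$, Chebyshev's inequality gives $\Pr[A_y<d_y]\le4/\mu$. Otherwise, $e^{y/(2\beta)}<180$. In both cases,
\[
\E_s[(d_y-A_y)^+]\le360\,d_1e^{-y/(2\beta)}.
\]
These terms sum to $O(\beta d_1)$, and \eqref{eq:distinct} completes the proof.
\end{proof}

\section{Consequences}\label{sec:consequences}

\subsection{Transferring classical guarantees}

Theorem~\ref{thm:main} recovers the classical worst-case ratio. The same lemmas give a comparison with classical caching on each individual source.

\begin{tcolorbox}[colback=green!10!white,breakable]
\begin{theorem}\label{thm:transfer}
For every $\sigma$-smooth source and all $1\le h\le k$:
\begin{enumerate}
\item[(a)] $Z\,\E[\OPT_{1,h}]\lesssim\E[\OPT_{Z,h}]+Z^2$.
\item[(b)] If $\E[\LRU_{1,k}]\le\alpha\,\E[\OPT_{1,h}]+a$, where $1\le\alpha\le\kappa$ and $a\ge0$, then
\[
\E[\LRU_{Z,k}]\lesssim\Big(\alpha\ln\frac{2\kappa}{\alpha}+\ln^3(2\kappa)\Big)\E[\OPT_{Z,h}]+\kappa Z(Z+k+a).
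\]
\end{enumerate}
\end{theorem}
\end{tcolorbox}

\begin{proof}
(a) Let $S_t$ be the optimal cache at delay $Z$. Fix a residue modulo $g$, and consider the blocks $(s,s+g]$ with $s\in[0,T-L]$ in that residue class. They cover all but $O(Z)$ steps. For each block, choose a \emph{target} $U_s$ of $h$ pages that covers as many of its requests as possible, using only pages that lie in $S_s$ or are requested in the block. Before the first block use the target $[h]$, and after the last block leave the target unchanged.

By Proposition~\ref{prop:model}(a), $|S_s\setminus U_s|=|U_s\setminus S_s|\le c_s$. Counting arrivals gives $|S_{s+g}\setminus S_s|\le c_s$. For the first block, $S_s=[h]$. So pages enter the target at most $3\sum_sc_s$ times, where the sum is over the residue class.

Define a classical schedule as follows. After a miss for a target page, it evicts a page outside the target. After any other miss, it discards the fetched page. Each miss of the first kind reduces the number of uncached target pages, and that number grows only when a page enters the target. Hence
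\[
\OPT_{1,h}\le\sum_s\big(\tau_h((s,s+g])+3c_s\big)+O(Z).
\]
Average over the $g$ residues and apply Lemma~\ref{lem:opt}(b) and \eqref{eq:cs}. (If $g=1$, the terms $\tau_h$ vanish and the lemma is not needed.) This gives $\E[\OPT_{1,h}]\lesssim\E[\OPT_{Z,h}]/g+Z$, and $Z\lesssim g$.

(b) Take $\Lambda=\ln(\kappa/\alpha)$ in \eqref{eq:master}, and apply the hypothesis and part (a). For the additive term, use $\alpha\Lambda\le\kappa$.
\end{proof}

\subsection{Constant competitive ratios}

The ratios measured in~\cite{GSS25} are also far below $k$. We give two settings in which neither $Z$ nor $k$ appears in the ratio. The first uses Young's argument for loose competitiveness~\cite{You02}. Note that no schedule has latency above $ZT$.

\begin{corollary}\label{cor:loose}
Fix a $\sigma$-smooth source, an integer $M\le n$, and $\delta,\eta\in(0,1)$. All but at most $\delta M$ of the cache sizes $k\in[M]$ satisfy
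\[
\E[\LRU_{Z,k}]\lesssim\frac{\ln(2/\eta)}{\delta}\big(\E[\OPT_{Z,k}]+\eta ZT\big)+Z(Z+k).
\]
\end{corollary}

\begin{proof}
Let $o_k=\min_{h\le k}\E[\OPT_{Z,h}]$, which is nonincreasing and at most $ZT$. Put $\ell=\log_2(4/\eta)$ and $d=\lfloor\delta M/\ell\rfloor$. Call $k$ \emph{bad} if $k\le d$ or $o_{k-d}>\max\{2o_k,\eta ZT\}$. If $d=0$, no size is bad. Otherwise, each residue class modulo $d$ contains at most $\ell$ bad sizes, so there are at most $\delta M$ in total. For any other $k$, apply Theorem~\ref{thm:main} with the $h\le k-d$ that attains $o_{k-d}$. Then $\kappa\le(M+1)/(d+1)\le2\ell/\delta$.
\end{proof}

The second setting is Zipf traffic, the kind used for the synthetic benchmarks in~\cite{GSS25}.

\begin{corollary}\label{cor:zipf}
Suppose that the requests are i.i.d., page $p\in[n]$ has probability proportional to $p^{-\zeta}$ with $\zeta\ge0$, and $n\ge8k$. For every $Z$,
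\[
\E[\LRU_{Z,k}]\le O(16^\zeta)\cdot\big(\E[\OPT_{Z,k}]+Z(Z+k)\big).
\]
\end{corollary}

\begin{proof}
The source is $\infty$-smooth. Let $\mu_p$ be the probability of page $p$, let $F(i)=\sum_{p>i}\mu_p$, and let $h=\lceil k/2\rceil$. Keeping the initial cache shows $\E[\OPT_{Z,h}]\le ZTF(h)$. By Theorem~\ref{thm:main}, $\E[\LRU_{Z,k}]=O(ZTF(h)+Z(Z+k))$. Comparing the pages in $(h,4k]$ with those in $(4k,8k]$ gives $F(h)\le(1+16^\zeta)F(4k)$.

Let $x=\lceil4k/F(4k)\rceil$. In $x$ steps, the expected number of distinct pages is at least $\frac12\sum_p\min\{1,x\mu_p\}\ge2k$. To see the last inequality, use the first $4k$ pages if $x\mu_{4k}\ge1$, and the remaining pages otherwise. Hence $\E[\OPT_{1,k}]\ge k\lfloor T/x\rfloor\ge TF(4k)/5-k$. Now apply Theorem~\ref{thm:transfer}(a) with cache size $k$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{The amount of noise}

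The exponential dependence on $Z/\sigma$ is unavoidable, even for Mallows perturbations. As usual, an online policy sees the requests as they come and is not told the underlying trace.

\begin{tcolorbox}[colback=green!10!white,breakable]
\begin{theorem}\label{thm:lower}
Let $1\le\sigma<\infty$, $2\le h\le k$, and $B=\min\{Z,e^{Z/(8\sigma)}\}$. Under Mallows perturbation with parameter $\sigma$:
\begin{enumerate}
\item[(a)] There are traces with $\E[\LRU_{Z,k}]\ge\Omega\big(\frac{h}{k-h+1}B\big)\,\E[\OPT_{Z,h}]$.
\item[(b)] For every online policy with cache size $k$, possibly randomized, there are traces on which its expected latency is $\Omega(B)\,\E[\OPT_{Z,k}]$.
\end{enumerate}
In both cases, the expected online latency can be made arbitrarily large.
\end{theorem}
\end{tcolorbox}

Our traces consist of \emph{episodes}, with $A$ requests for page $1$ before and after each one. An episode is either a \emph{probe}, a single request for a page other than $1$, or a \emph{burst}, $A$ consecutive requests for such a page. We fix the number of episodes and then let $A\to\infty$ through multiples of $4$. Thus $T=O(A)$.

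Let $q=e^{-1/\sigma}$. The Mallows perturbation can be generated by repeatedly outputting the $i$th earliest remaining request with probability proportional to $q^{i-1}$, since this choice creates $i-1$ inversions. Except with probability $Tq^{A/4}$, every step has $i\le A/4$, and then no request moves $A/4$ positions earlier. By symmetry, the same holds for moving later.

Let $\mathcal G$ be the event that every request moves fewer than $A/4$ positions. Its complement has probability at most $2Tq^{A/4}$, so it contributes $o(1)$ to any expected latency. On $\mathcal G$, the episodes occur in order, separated by more than $Z$ requests for page $1$.

\begin{lemma}\label{lem:burst}
Fix a burst, let $t$ be the time of its first request after perturbation, and let $w$ be the number of its requests in $[t,t+Z/2]$. For large $A$, $\E[w]=\Omega(B)$.
\end{lemma}

If the request at $t$ is a miss, then it costs at least $wZ/2$.

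\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) A round has one episode for each of the pages $2,\dots,k+1$, in order. Pages $2,\dots,h$ get bursts, and the others get probes. Keeping $[h]$ in the cache costs at most $(k-h+1)Z$ per round.

On $\mathcal G$, whenever a page $p$ arrives for LRU, pages $1$ and $p$ are the two youngest of the $k+1\ge3$ candidates. So LRU keeps page $1$, and it acts on the episodes as classical LRU with $k-1$ slots. The episodes cycle through $k$ pages, so after the first round each begins with a miss. By Lemma~\ref{lem:burst}, LRU pays $\Omega((h-1)BZ)$ per round in expectation.

(b) A round has probes for $3k$ new pages outside $[k]$, followed by bursts for $k-1$ of them, drawn uniformly without replacement. On $\mathcal G$, an offline schedule keeps page $1$ and admits the chosen pages after their probes. It pays $3kZ$ per round.

Now fix a permutation in $\mathcal G$, the coins of the online policy, and the pages of the earlier bursts. The page of the next burst is uniform among at least $2k$ pages. It is independent of the cache before its first request, and its probe's fetch has already finished. So that request is a miss with probability at least $1/2$. Since $w$ depends only on the permutation, the policy pays $\Omega(kBZ)$ per round in expectation. Some fixed choice of the trace is at least as costly.

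In both parts, the number of rounds is arbitrary.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:burst}]
Let $z=\lfloor Z/8\rfloor$. If $z<\sigma$, then $B\le e^2$, and $w\ge1$ suffices. Assume $z\ge\sigma$.

During the generation, let $a$ be the number of remaining requests that precede the burst in the trace. Until the burst starts, consider only the steps that output one of these requests or a request of the burst. Each such step starts the burst with probability at most $q^a$, and otherwise decreases $a$ by one. If $a_0$ is the value of $a$ when the burst starts, then
\[
\Pr\Big[q^{a_0}\le\frac1{4\sigma}\Big]\le\frac{1}{4\sigma(1-q)}\le\frac12.
\]

Suppose $q^{a_0}>1/(4\sigma)$. In the next $2z$ steps, a request that follows the burst in the trace is output with probability at most $2zq^{A-Z}=o(1)$. If none is, then either $z$ requests of the burst are output, or $a$ drops by at least $z$. In the second case, each of the following $2z$ steps outputs a request of the burst with probability at least $q^a/2\ge e^{z/\sigma}/(8\sigma)$. As $4z\le Z/2$ and $z\ge\sigma$,
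\[
\E[w]\ge\big(\tfrac12-o(1)\big)\min\{z,\ e^{z/\sigma}/4\}=\Omega(B).\qedhere
\]
\end{proof}

\subsection{Marking algorithms}

The $O(Zk)$ bound of~\cite{GSS25} holds for every \emph{marking} schedule. Time is cut greedily into phases with at most $k$ distinct pages each, and a marking schedule never evicts a page requested earlier in the current phase. Theorem~\ref{thm:main} does not extend to this class.

\begin{proposition}\label{prop:marking}
For $k=1$, there is an online marking policy whose competitive ratio on i.i.d.\ sources is $\Omega(\sqrt Z)$.
\end{proposition}

\begin{proof}
At an arrival time $e$, the policy evicts the cached page unless it equals $r_{e-1}$, in which case it evicts the arriving page. For $k=1$, the only page that can have been requested earlier in the phase is $r_{e-1}$. So the policy is marking.

We may assume that $Z$ is large. Request page $1$ with probability $1-Z^{-1/2}$, and otherwise a uniformly random other page. Given $T$, take $n$ so large that, with probability close to $1$, all requests for other pages are distinct and hence are misses. Keeping page $1$ has expected latency at most $T\sqrt Z$.

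Consider a segment of $5Z$ steps, shifted to be $(0,5Z]$. The pairs of times $\{e-Z,e-1\}$ for $e\in(2Z,3Z)$ are disjoint. Each avoids page $1$ with probability $1/Z$, so with constant probability one of them does. A page then arrives at $e$, and $1\notin S_e$. With probability $1-o(1)$ as $Z\to\infty$, page $1$ also fills at least half of every interval of $\lfloor Z/2\rfloor$ steps in the segment. By Proposition~\ref{prop:model}(a), page $1$ then has a miss in $(Z,4Z)$, and this miss costs $\Omega(Z^2)$. The expected latency of the policy is therefore $\Omega(TZ)$ for $T\ge5Z$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Among smooth sources with $k\ge2$, a delay-independent competitive ratio is possible exactly when $\sigma=\Omega(Z)$. LRU achieves it without knowing $\sigma$ or the source. This offers an explanation for the measurements in~\cite{GSS25}, although our constants are large and we have not tested how smooth real traces are. The hypothesis also matters in its details. Shuffling a trace within fixed blocks, for instance, need not give a smooth source, because a burst can still begin abruptly at a block boundary.

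Several questions remain. Our upper and lower bounds differ in the constant multiplying $Z/\sigma$ in the exponent. What is its correct value? How many of the logarithms in Theorem~\ref{thm:transfer}(b) are necessary? Is there a randomized policy with ratio $O(\log k)$ when $\sigma=\Omega(Z)$, as there is in classical caching~\cite{FKL91}? By Proposition~\ref{prop:marking}, its analysis would have to use more than the marking property. Finally, our proof uses unit page sizes and a common delay, and it would be useful to know how much noise is needed when these vary from page to page.

\end{document}
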